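# Tight Iteration Bounds for Sparse Sinkhorn with Uniform Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Sinkhorn scales entropy-regularized optimal transport to large point sets by keeping only the near-neighbor entries of the kernel. Gasteiger, Lienen and Günnemann (2021) state that it retains the $1/\varepsilon$ iteration bound of dense Sinkhorn whenever the sparse kernel contains a perfect matching. We show that this is false and determine the correct bound for uniform marginals. Consider $n\times n$ kernels with a perfect matching, at most $\beta$ non-zeros per row and column, and non-zero entries within a factor $\kappa$ of each other. The worst-case number of iterations needed for $\ell_1$ marginal error $\varepsilon\le 1/100$ is
$$\Theta\big(m^2\log(2\kappa\min\{\beta,n/m\})+m/\varepsilon\big),\qquad m=\min\{n,1/\varepsilon\}.$$
The classical $\varepsilon^{-2}$ analysis is thus tight down to $\varepsilon=\beta/n$ and can be improved below that point. In particular, the Sinkhorn test for perfect matchings needs $\Theta(n^2)$ iterations, which improves the $O(n^2\log n)$ bound of Linial, Samorodnitsky and Wigderson. The slowdown also occurs on random data. For uniform points on the two- or three-dimensional torus and radius neighborhoods of polylogarithmic size, the expected error after $t$ iterations is at least $t^{-d/4}$ up to logarithmic factors, over a polynomial range of $t$. This is tight for $d=2$.

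## 1 Introduction

Computing a transport plan with the Sinkhorn algorithm has two costs: the work per iteration and the number of iterations. Sparsifying the kernel reduces the first. Gasteiger et al. (2021) do this via locality-sensitive hashing (LSH), and their Theorem 4 states that the second cost obeys the same bound as in the dense case (Dvurechensky et al., 2018). For an $n\times n$ kernel with support, non-zero entries in $[1/\kappa,1]$ and uniform marginals, it promises marginal error $\varepsilon$ after
$$2+4\log(n\kappa)/\varepsilon \tag{1}$$
iterations. The older analyses that allow zero entries only give a bound of order $\varepsilon^{-2}$ (Linial et al., 2000; Chakrabarty & Khanna, 2021).

In this work we determine how far these older bounds can be improved. The exponent 2 cannot be lowered, so Eq. (1) does not hold. The reason is that Sinkhorn moves mass diffusively: $t$ iterations carry an imbalance across roughly $\sqrt t$ edges. A dense kernel connects any two points directly, while a near-neighbor kernel can force mass to travel along $1/\varepsilon$ edges. The logarithmic factor in the older bounds, on the other hand, can be improved. Our main contributions are:

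- **The worst-case iteration count** for uniform marginals, up to absolute constants and simultaneously in the size, sparsity, entry range and accuracy.
- **A tight $\Theta(n^2)$ bound** for testing perfect matchings with Sinkhorn.
- **A stability theorem** that makes the diffusive behavior precise. It shows that Eq. (1) also fails on uniformly distributed data in dimensions two and three.

## 2 Entropy-regularized optimal transport

Let $K\in\mathbb R^{n\times n}$ be non-negative. It has *support* if its non-zero entries contain a perfect matching, and *total support* if every non-zero entry lies in one. We call $K$ a *$(\beta,\kappa)$-kernel* if it has support, at most $\beta$ non-zeros in each row and column, and all non-zero entries in $[1/\kappa,1]$. Sparse Sinkhorn uses $K_{ij}=e^{-\|x_i-y_j\|/\lambda}$ for near pairs and $K_{ij}=0$ otherwise.

We use uniform marginals throughout. This is the case in which support guarantees convergence. For other marginals the problem may be infeasible, e.g. if $K$ is the identity.

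Let $A_0$ be $K$ with its rows normalized to sum to 1. We obtain $A_{t+1}$ from $A_t$ by normalizing the columns if $t$ is even and the rows if $t$ is odd. One Sinkhorn iteration consists of two such *steps*. Let $\rho_t$ be the vector of column sums ($t$ even) or row sums ($t$ odd) of $A_t$. The transport plan $A_t/n$ has the $\ell_1$ marginal error
$$e_t=\tfrac1n\|\rho_t-\mathbf 1\|_1 .$$
We write $T^*(n,\beta,\kappa,\varepsilon)$ for the maximum of $\min\{t:e_t\le\varepsilon\}$ over all $n\times n$ $(\beta,\kappa)$-kernels. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Sparse Sinkhorn on a line

Place $x_i=i/n$ and $y_j=(j-\frac12)/n$ on the unit interval, set $\lambda=1$, and call a pair near if its distance is $1/(2n)$. Two hash tables of shifted intervals produce exactly this pattern. Up to a scalar factor the sparse kernel is $B_n(1)$, where $B_n(a)$ has ones on the diagonal, the value $a$ directly above it, and zeros elsewhere.

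**Proposition 1.** *For $K=B_n(1)$ with $n\ge2$ and every $t\ge0$,*
$$e_t\ge\frac{2n}{5(n^2+t)} .$$

Reaching $\varepsilon=1/(5n)$ therefore takes at least $n^2$ steps, while Eq. (1) predicts $O(n\log n)$. The dense kernel of the same points has entries in $[1/e,1]$, so dense Sinkhorn needs only $O(\log n)$ steps (Franklin & Lorenz, 1989).

**Why the dense argument does not transfer.** Dvurechensky et al. (2018) bound the range of the logarithmic scaling factors by using that all entries are positive. Restricting the minimum to non-zero entries does not preserve this bound. In our example, an accurate solution changes these logarithms by at least a constant between consecutive points, so their range is $\Omega(n)$.

## 4 Theoretical analysis

**Worst case.** Our main result replaces Eq. (1). All proofs are given in the appendix.

**Theorem 1.** *Let $n\ge10$, $2\le\beta\le n$, $\kappa\ge1$, $0<\varepsilon\le1/100$, and $m=\min\{n,1/\varepsilon\}$. Then, with absolute implied constants,*
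$$T^*(n,\beta,\kappa,\varepsilon)=\Theta\Big(m^2\log\big(2\kappa\min\{\beta,n/m\}\big)+\frac m\varepsilon\Big).$$

The formula has three regimes.

| Accuracy | Worst-case number of steps |
|---|---|
| $\varepsilon\ge\beta/n$ | $\Theta(\varepsilon^{-2}\log(\beta\kappa))$ |
| $1/n\le\varepsilon\le\beta/n$ | $\Theta(\varepsilon^{-2}\log(2\kappa\varepsilon n))$ |
| $\varepsilon\le1/n$ | $\Theta(n^2\log(2\kappa)+n/\varepsilon)$ |

The first row shows that the bound of Chakrabarty & Khanna (2021) is optimal in all its parameters. The second row improves on it. Here the number of neighbors is replaced by the amount $\varepsilon n$ of misplaced mass. The proof splits an iterate into a circulation and an acyclic flow, and shows that an acyclic flow of small value has little entropy.

**Perfect matchings.** Linial et al. (2000) showed that $O(n^2\log n)$ Sinkhorn iterations decide whether a bipartite graph has a perfect matching. Theorem 1 removes the logarithm.

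**Corollary 1.** *Run Sinkhorn on the 0/1 matrix of a bipartite graph with $n+n$ vertices, none of them isolated. The graph has a perfect matching if and only if $e_t<2/n$ at $t=\lceil Cn^2\rceil$. For every large $n$, some graph with a perfect matching needs $\Omega(n^2)$ steps to pass this threshold.*

**Diffusion.** We next compare two runs whose source points partly differ. The following bound uses no geometry.

**Theorem 2.** *Let $X$ and $X'$ be two sets of $n\ge2$ rows of a matrix with $n$ columns and non-zero entries in $[1/\kappa,1]$. Assume that both square submatrices have support, and let $h=|X\triangle X'|/n$. Let $A,A'$ be their iterates after an even number $t$ of steps, with errors $e,e'$ and rows $A_i,A'_i$. Then*
$$\Big(\frac1n\sum_{i\in X\cap X'}\|A_i-A'_i\|_1\Big)^2\le C\log n\,\big(e+e'+h\big)\big(\log(n\kappa)+th\big).$$

If both errors are at most $h$ and $th\ge\log(n\kappa)$, the plans differ by only $O(h\sqrt{t\log n})$. Rerouting mass $h$ along $\ell$ edges changes a plan by about $h\ell$. It therefore takes about $\ell^2$ steps.

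**Uniform data.** Gasteiger et al. (2021) study their kernel approximations on uniformly distributed points. Theorem 2 shows that the sampling noise of such points already causes slow convergence.

**Theorem 3.** *Let $d\in\{2,3\}$, and let $x_1,\dots,x_n,y_1,\dots,y_n$ be independent uniform points on the torus $(\mathbb R/\mathbb Z)^d$. Let $K_{ij}=e^{-\|x_i-y_j\|/\lambda}$ if $\|x_i-y_j\|\le r$ and $K_{ij}=0$ otherwise, where $b:=nr^d\ge\log^2n$ and $\lambda\ge r/\log n$. Then $K$ has total support with probability $1-O(n^{-2})$. Set $e_t=0$ if $K$ has no support. For large $n$ and $b^2\log^8n\le t\le c/(r^2\log n)$,*
$$\frac{c}{\sqrt b\,(t\log n)^{d/4}}\le\mathbb E[e_t]\le2\sqrt{\frac{\log n}{t}} .$$

For polylogarithmic $b$ this range of $t$ extends to $n^{2/d}$, up to logarithmic factors. Random planar data thus attains the worst-case exponent. In three dimensions the error decays no faster than $t^{-3/4}$, again up to logarithmic factors. Eq. (1) would give $O(\log n/t)$ in both cases. Assuming total support instead of support therefore does not repair it.

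**Momentum.** A known accelerated method does achieve the rate $1/\varepsilon$. Consider
$$F(v)=\sum_i\log(Ke^v)_i-\sum_jv_j .$$
Its gradient costs one product with $K$ and one with $K^T$, like a Sinkhorn iteration. The row normalization of $K\operatorname{diag}(e^v)$ has the marginal error $\|\nabla F(v)\|_1/n$.

**Proposition 2.** *On a $(\beta,\kappa)$-kernel, the $k$-step method OGM-G of Kim & Fessler (2021), started at $v=0$, reaches error at most $2\sqrt{\beta\log(\beta\kappa)}/(k+1)$. On $B_n(1)$, every method that starts at $0$ and stays in the span of its previous gradients has error at least $1/n$ after $k\le n/2-1$ gradient evaluations.*

For bounded $\beta$ and $\kappa$, the best size-independent rate in this class is therefore $\Theta(1/\varepsilon)$. Sinkhorn is quadratically slower.

## 5 Related work

**Upper bounds.** The potential argument in App. A is due to Linial et al. (2000). Its $\ell_1$ form via Pinsker's inequality is due to Altschuler et al. (2017) and Chakrabarty & Khanna (2021), who also obtained the dependence on $\log\beta$. Dvurechensky et al. (2018) proved the $1/\varepsilon$ bound for positive kernels, and He (2026a) studies conditions for dimension-free bounds. Wang (2026) proved that each fixed asymptotically scalable instance converges at the rate $O(1/t)$. This is consistent with Theorem 1, where that rate governs the worst case only below $\varepsilon=1/n$. Our $O(n/\varepsilon)$ term follows quickly from a lemma of Linial et al. (2000), and we do not regard it as a main contribution.

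**Lower bounds.** Qu et al. (2025) proved an $\Omega(1/t)$ lower bound on the error for instances that are only asymptotically scalable. He (2025) gave iteration lower bounds that are linear in $1/\varepsilon$. He (2026b) studies global convergence and gives a family, indexed by $n$, that needs $\Omega(n^3)$ iterations for error $n^{-2}$. It has long been known that sparse matrices can require exponentially large scaling factors (see Kalantari & Khachiyan, 1996). We are not aware of an earlier lower bound that matches $\varepsilon^{-2}\log(\beta\kappa)$, or of an earlier $O(n^2)$ bound for the matching test.

**Techniques.** The first half of the proof of Theorem 2 adapts the observation of Crandall & Tartar (1980) that monotone, mean-preserving maps are non-expansive in $\ell_1$. Testing a random point set against a Lipschitz function built from its box counts goes back to Ajtai et al. (1984). The existence of short perfect matchings is due to Leighton & Shor (1989) and Shor & Yukich (1991). We use the formulation of García Trillos & Slepčev (2015).

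## 6 Conclusion

Sparsification makes Sinkhorn iterations cheap, but it can greatly increase their number. For uniform marginals we determined the worst-case number up to constants, and showed that random points in the plane attain its exponent. The rate $1/\varepsilon$ remains available for sparse kernels through momentum.

## A Complexity analysis

We first collect the standard estimates. Let $K$ be a $(\beta,\kappa)$-kernel and $L=\log(\beta\kappa)$. We write $(A_t)_{ij}=K_{ij}e^{u_i+v_j}$ and call $u,v$ the *potentials*. Initially $v=0$ and $u=-\log(K\mathbf 1)$. Step $t$ subtracts $\log\rho_t$ from the potential of the side it normalizes. Define
$$g_t=\min_Q\frac1n\sum_{ij}Q_{ij}\log\frac{Q_{ij}}{(A_t)_{ij}},\qquad \gamma_t=-\frac1n\sum_i\log\rho_{t,i},$$
where $Q$ ranges over the doubly stochastic matrices that vanish wherever $K$ does. Both $Q$ and $A_t$ have total mass $n$, so $g_t\ge0$.

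**Lemma A.** *For all $0\le s\le t$:*

1. *$e_{t+1}\le e_t$ and $\|\log\rho_t\|_\infty\le L$.*
2. *$g_t-g_{t+1}=\gamma_t\ge e_t^2/2$ and $g_0\le L$. Hence $e_t^2\le2g_s/(t-s+1)$.*
3. *$\frac1n\|\log\rho_t\|_1\le e_t+\gamma_t$.*

*Proof.* (1) Step $t$ changes the entries by $ne_t$ in total, and the sums on the other side were exactly 1 before the step. Moreover, each entry of $\rho_{t+1}$ is a weighted average of entries of $1/\rho_t$, and $\rho_0$ has entries in $[1/(\beta\kappa),\beta]$.

(2) The step decreases the objective of every $Q$ by $\gamma_t$, and $\gamma_t\ge e_t^2/2$ is Pinsker's inequality. All non-zero entries of $A_0$ are at least $1/(\beta\kappa)$, so a permutation matrix $Q$ gives $g_0\le L$.

(3) We have $|\log x|\le2(x-1)_+-\log x$, and $\rho_t$ has mean 1. ∎

In particular,
$$T^*\le2L/\varepsilon^2. \tag{2}$$

## B Limitations

Our results concern uniform marginals and the $\ell_1$ marginal error. Theorem 3 is a statement in expectation about radius neighborhoods. Its two bounds do not match for $d=3$, and we prove nothing about random data for $d\ge4$.

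The log-linear runtime of sparse Sinkhorn at fixed $\beta$, $\kappa$ and $\varepsilon$ remains valid by Eq. (2). Our counterexamples also do not apply to strictly positive approximations of the kernel, for which the dense analysis holds.

## C Proof of Proposition 1

Consider any Sinkhorn iterate $A$ of $B_n(a)$. Let $f_i=A_{i,i+1}$ and $f_0=f_n=0$. Then $f_i$ is the sum of the first $i$ rows minus the sum of the first $i$ columns. Since $\rho_t-\mathbf 1$ sums to zero,
$$f_i\le ne_t/2. \tag{3}$$

Starting from a row-normalized iterate, a column step and the following row step give
$$f_i'=\frac{f_i}{1+f_i-f_{i+1}},\qquad f_i''=\frac{f_i'}{1+f_i'-f_{i-1}'} .$$
Both maps preserve the coordinatewise order on $(0,1)^{n-1}$.

Apply them to $f_i=\alpha\,i(n-i)$ with $0<\alpha\le2/n^2$. The differences $D_i=f_i-f_{i-1}$ satisfy $D_i-D_{i+1}=2\alpha$, and $f'_i=f_i/(1-D_{i+1})$. Therefore
$$\frac{f_i}{f_i''}=1-D_{i+1}+f_i-f_{i-1}\frac{1-D_{i+1}}{1-D_i}=1+2\alpha-\frac{2\alpha f_{i-1}}{1-D_i}\le1+2\alpha .$$
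So $f''$ dominates the profile of the same shape with $1/\alpha$ increased by 2.

For $a=1$ the algorithm starts at $f_i=\frac12\ge2i(n-i)/n^2$. By induction, $f_i\ge i(n-i)/(n^2/2+t)$ for even $t$. Take $i=\lfloor n/2\rfloor$ in Eq. (3) and use $\lfloor n^2/4\rfloor\ge n^2/5$. For odd $t$ use $e_t\ge e_{t+1}$ and $n^2/2+1\le n^2$. ∎

## D Proof of Theorem 1 and Corollary 1

We first prove four lemmas. The first gives the lower bound.

**Lemma B.** *Let $N\ge10$ and $a\ge1$. If Sinkhorn on $B_N(a)$ has $Ne_t\le1/4$, then $t\ge N^2\log(4a)/20$.*

*Proof.* The iterates are those of the $(2,a)$-kernel $B_N(a)/a$. Only the first and last column sums of $A_0$ differ from 1, each by at most 1. Hence $e_s\le2/N$ for all $s$. By Lemma A, the column potential at time $t$ satisfies
$$\tfrac1N\|v\|_1\le\sum_{s<t}(e_s+\gamma_s)\le\frac{2t}N+\log(2a).$$

By Eq. (3), every entry above the diagonal is at most $1/8$. One side of $A_t$ is normalized, so every diagonal entry is at least $7/8$. The two entries of row $i$ have the ratio $ae^{v_{i+1}-v_i}$, which gives $v_i-v_{i+1}\ge\log(4a)$. Pairing $i$ with $N+1-i$ yields $\|v\|_1\ge\lfloor N^2/4\rfloor\log(4a)$. Thus
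$$2t/N\ge(N/5-1)\log(4a)\ge(N/10)\log(4a).\qquad∎$$

Let $H(A)=-\sum_{ij}A_{ij}\log A_{ij}$.

**Lemma C.** *For every $t$ there is a doubly stochastic $Q$ that vanishes wherever $K$ does and satisfies*
$$H(A_t)\le H(Q)+n\log(1+ne_t)+2n .$$

*Proof.* Let $\delta=ne_t$. Permute the columns so that $K$ has a positive diagonal, and read $(A_t)_{ij}$ as a flow from vertex $i$ to vertex $j$. Repeatedly subtract the largest possible flow along a directed cycle, including loops. This gives $A_t=R+E$ with a non-negative circulation $R$ and a non-negative acyclic flow $E$.

The $i$th row and column sums of $R$ are equal and at most 1. Increasing the diagonal therefore turns $R$ into a doubly stochastic matrix $Q$. Since $-x\log x\in[0,1/e]$ on $[0,1]$, we have $H(R)\le H(Q)+n/e$.

Number the vertices so that all arcs of $E$ point forward. The flow leaving a prefix equals its total net outflow, which is at most $\delta/2$. Summing over all prefixes gives
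$$\sum_{i<j}E_{ij}(j-i)\le n\delta/2 .$$
Let $M=1+\delta$ and $y_{ij}=e^{-(j-i)/M}/M$, so that $\sum_{j>i}y_{ij}\le1$. The inequality $-x\log x\le-x\log y+y$ gives
$$H(E)\le n\log M+\frac{n\delta}{2M}+n .$$
Finally, $H(A_t)\le H(R)+H(E)$ because $-x\log x$ is subadditive. ∎

**Lemma D.** *If $T\ge n(L+1)^4$, then $g_T\le11+2\log\big(\kappa(1+4n/\sqrt T)\big)$.*

*Proof.* Let $z_t$ be the potential of $A_t$ on the side that step $t$ normalizes. For doubly stochastic $Q$,
$$\sum_{ij}(A_t-Q)_{ij}\log(A_t)_{ij}=\sum_{ij}(A_t-Q)_{ij}\log K_{ij}+\langle\rho_t-\mathbf 1,z_t\rangle,$$
with sums over the non-zero entries of $K$. The first term on the right is at most $n\log\kappa$. With $Q$ from Lemma C we obtain
$$g_t\le\log\kappa+2+\log(1+ne_t)+\tfrac1n\langle\rho_t-\mathbf 1,z_t\rangle. \tag{4}$$

We next show that the last term is small on average. Write $\rho_t-\mathbf 1=\ell_t+\psi_t$ with $\ell_t=\log\rho_t$. Then $\psi_t\ge0$ has mean $\gamma_t$. The inequality $x^2\le(L+2)(e^x-1-x)$ for $x\ge-L$ and Lemma A give
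$$\sum_t\|\ell_t\|_2^2\le nL(L+2).$$
We have $z_0=0$, $\|z_1\|_\infty\le L$ and $z_{t+2}=z_t-\ell_t$. The identity $2\langle\ell_t,z_t\rangle=\|z_t\|_2^2-\|z_{t+2}\|_2^2+\|\ell_t\|_2^2$ telescopes to
$$\tfrac1n\sum_{t<T}\langle\ell_t,z_t\rangle\le L^2+L .$$
By Cauchy–Schwarz, $\|z_t\|_\infty\le L+(L+1)\sqrt{nT}$ for $t<T$. Since $\sum_t\gamma_t\le L$,
$$\tfrac1n\sum_{t<T}\langle\psi_t,z_t\rangle\le L^2+L(L+1)\sqrt{nT}.$$
These two bounds add up to at most $3(L+1)^2\sqrt{nT}\le3T$.

It remains to bound the error term in Eq. (4). Lemma A gives $e_t^2\le4g_{\lfloor t/2\rfloor}/(t+1)$, so
$$\log(1+ne_t)\le\log\big(1+2n/\sqrt{t+1}\big)+\tfrac12\log\big(1+g_{\lfloor t/2\rfloor}\big).$$
Let $\bar g=\frac1T\sum_{t<T}g_t$. Averaging Eq. (4) and applying Jensen's inequality yields
$$\bar g\le\log\kappa+5+\log(1+4n/\sqrt T)+\tfrac12\log(1+2\bar g).$$
The claim follows from $\log(1+2\bar g)\le1+\bar g$ and $g_T\le\bar g$. ∎

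The last lemma is the $\ell_1$ form of an observation of Linial et al. (2000). It does not assume support.

**Lemma E.** *If $\delta=ne_t<2$, then $A_t\ge(1-\delta/2)Q$ entrywise for some doubly stochastic $Q$.*

*Proof.* By the max-flow min-cut theorem, it suffices that every submatrix $I\times J$ has mass at least $(1-\delta/2)k$, where $k=|I|+|J|-n$. This is trivial for $k\le0$. For $k\ge1$, inclusion–exclusion shows that the mass is at least $k-\delta/2\ge(1-\delta/2)k$. ∎

**Upper bound for $\varepsilon\ge1/n$.** Let $\Lambda=\log(2\kappa\varepsilon n)$. In view of Eq. (2), it remains to prove $T^*=O(\Lambda/\varepsilon^2)$.

If $\kappa\varepsilon n\ge n^{1/4}$, then $L\le\log n+\log\kappa\le5\Lambda$ and Eq. (2) suffices. Otherwise $\kappa\le n^{1/4}$ and $\varepsilon\le n^{-3/4}$. For a large constant $C$, the horizon $T=\lceil C\Lambda/\varepsilon^2\rceil$ then satisfies $T\ge\varepsilon^{-2}$ and $T\ge C n^{3/2}\log2\ge n(L+1)^4$. Lemma D gives
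$$g_T\le11+2\log(5\kappa\varepsilon n)=O(\Lambda),$$
with an implied constant independent of $C$. Hence $e_{2T}^2\le2g_T/T\le\varepsilon^2$ for large $C$. This argument works for every $\varepsilon\in[1/n,1]$.

**Upper bound for $\varepsilon<1/n$.** By the previous case, the error reaches $1/n$ after $O(n^2\log(2\kappa))$ steps. If $e_s\le\theta\le1/n$, Lemma E gives $g_s\le-\log(1-n\theta/2)\le n\theta$. By Lemma A, the error is at most $\theta/2$ after $\lfloor8n/\theta\rfloor$ further steps. Summing over the values $\theta=2^{-k}/n>\varepsilon$ gives at most $16n/\varepsilon$ further steps.

**Lower bound.** Let $N=\min\{n,\lfloor1/(10\varepsilon)\rfloor\}\ge10$ and $w=\min\{\beta-1,\lfloor n/N\rfloor\}$. Build an $N\times N$ array of $w\times w$ blocks, with $I_w/\kappa$ on the diagonal and the all-ones block directly above it. Take the direct sum of $\lfloor n/(Nw)\rfloor$ copies and pad it with an identity matrix. The result is a $(\beta,\kappa)$-kernel, and the copies occupy at least half of its rows.

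By induction, the potentials are constant on each block, and the row and column sums equal those of Sinkhorn on $B_N(\kappa w)$. A total error of at most $\varepsilon$ forces the error on $B_N(\kappa w)$ to be at most $2\varepsilon\le1/(4N)$. Lemma B therefore gives $T^*\ge N^2\log(4\kappa w)/20$. Since $m/20\le N\le m$ and $4w\ge2\min\{\beta,n/m\}$, this is the first term of the theorem.

If $\varepsilon>1/(5n)$, the second term is at most $5m^2$ and is absorbed by the first. Otherwise Proposition 1 gives $T^*\ge2n/(5\varepsilon)-n^2\ge n/(5\varepsilon)$. ∎

**Corollary 1.** If there is a perfect matching, the upper bound with $\kappa=1$ and $\varepsilon=1/n$ applies. Conversely, $e_t<2/n$ yields a perfect matching by Lemma E and Birkhoff's theorem. The lower bound is Theorem 1 with $\kappa=1$ and $\varepsilon=2/n$. ∎

## E Proof of Theorem 2

Let $(u,v)$ and $(u',v')$ be the potentials of the two runs.

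**The potentials stay close.** For a row set $X$, two steps map the column potential $v$ to
$$S_X(v)_j=-\log\sum_{i\in X}\frac{K_{ij}}{(Ke^v)_i}.$$
This map is increasing in $v$ and decreasing in $X$. With coordinatewise minima we thus have
$$\min\{S_X(v),S_{X'}(v')\}\ge S_{X\cup X'}(\min\{v,v'\}).$$
For every row set $Y$ and every $v$, we have $\sum_je^{v_j-S_Y(v)_j}=|Y|$. By Jensen's inequality, $S_{X\cup X'}$ lowers the mean of a vector by at most $\log(1+h/2)\le h/2$. Both runs start at zero, so at time $t$ the vector $\underline v=\min\{v,v'\}$ has mean at least $-th/4$.

Since $t$ is even, $u_i=-\log(Ke^v)_i$. Define $\hat u_i=-\log(Ke^{\underline v})_i$, which dominates $u$ on $X$ and $u'$ on $X'$. Keeping only the matched column in each row of $X$ gives
$$\tfrac1n\sum_{i\in X}\hat u_i\le\log\kappa+th/4 .$$
The mean of $u$ is initially at least $-\log n$, and each row step $s$ raises it by $\gamma_s\ge0$. The same bounds hold for $X'$. On common rows let $z_i=u'_i-u_i$, so that $|z_i|\le(\hat u_i-u_i)+(\hat u_i-u'_i)$. Summing gives
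$$Z:=1+\tfrac1n\sum_{i\in X\cap X'}|z_i|\le1+2\log(n\kappa)+th/2. \tag{5}$$

**Close potentials give close plans.** From now on $i$ ranges over the common rows. Let $w=v-v'$, so that $A_{ij}=A'_{ij}e^{w_j-z_i}$. Define
$$\tau_i=\tfrac12\|A_i-A'_i\|_1\le1,\qquad G_i(\theta)=\sum_{j:\,w_j>\theta}(A_{ij}-A'_{ij}).$$
Both rows sum to 1, and each non-zero difference $A_{ij}-A'_{ij}$ has the sign of $w_j-z_i$. Hence $G_i\ge0$ and $G_i(z_i)=\tau_i$. Since $1-e^{-x}\le x$, the terms with $w_j$ between $\theta$ and $z_i$ have total magnitude at most $|\theta-z_i|$. Therefore
$$G_i(\theta)\ge(\tau_i-|\theta-z_i|)_+ .$$

On the other hand, the column sums of the two runs differ by at most $n(e+e')$ in $\ell_1$, and the remaining rows have total mass $nh$. Hence $\frac1n\sum_iG_i(\theta)\le D:=e+e'+h$ for every $\theta$. Let $s_i=1+|z_i|$. Integrating over $[-W,W]$ gives
$$\tfrac1n\sum_{i:\,s_i\le W}\tau_i^2\le2WD .$$
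All $s_i$ are at most $nZ$. Applying this bound at $W=Z,2Z,4Z,\dots$ yields
$$\frac1n\sum_i\frac{\tau_i^2}{\max\{s_i,Z\}}\le(2+4\lceil\log_2n\rceil)D .$$
Since $\frac1n\sum_i\max\{s_i,Z\}\le2Z$, Cauchy–Schwarz gives $(\frac1n\sum_i\tau_i)^2\le CDZ\log n$. Inserting Eq. (5) completes the proof. ∎

## F Proof of Theorem 3

**Support and upper bound.** We use the following result (García Trillos & Slepčev, 2015). With probability $1-O(n^{-2})$, the uniform measure on the unit cube can be coupled with the empirical measure of $n$ uniform samples so that no mass moves further than $C(\log n)^{3/4}n^{-1/2}$ for $d=2$, or $C(\log n/n)^{1/3}$ for $d=3$.

Both distances are $o(r)$. Gluing the couplings of the two samples and applying Birkhoff's theorem gives a perfect matching $\sigma$ with edges of length $o(r)$. Moreover, every point of the torus is within $o(r)$ of some $x_i$. The digraph with an arc $i\to j$ whenever $K_{i\sigma(j)}>0$ is therefore strongly connected, which implies total support.

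The non-zero entries lie in $[1/n,1]$, so $L\le2\log n$. Lemma A gives the upper bound on $e_t$.

**Two coupled samples.** Since $e_t$ is non-increasing, we may assume that $t$ is even. Let $\ell_0=C_1\sqrt{t\log n}$ with a large constant $C_1$ to be fixed below. For small enough $c$, the upper limit on $t$ ensures $r\ell_0\le1/2$. We can then tile the torus with cubes of side $a=\ell r\le1/2$, where $\ell\in[\ell_0,2\ell_0]$.

In each cube $q$, draw an infinite sequence of independent uniform points. Independently, draw two multinomial count vectors $(n_q)$ and $(n'_q)$, each with total $n$ and equal cell probabilities. Let $X$ contain the first $n_q$ points of every cube, and $X'$ the first $n'_q$. Each set is distributed as $n$ uniform points. Both runs use the same independent target points $y_j$.

We have $h=\frac1n\sum_q|n_q-n'_q|$. The difference $n_q-n'_q$ has second moment $\Theta(na^d)$ and fourth moment $O((na^d)^2)$. By Hölder's inequality,
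$$\bar h:=\mathbb E[h]=\Theta\big((na^d)^{-1/2}\big)=\Theta\big(b^{-1/2}\ell^{-d/2}\big). \tag{6}$$

**A test function.** For $x$ in cube $q$, let $\phi(x)=\operatorname{sign}(n_q-n'_q)\operatorname{dist}(x,\partial q)$. This function is 1-Lipschitz and bounded by $a/2$. Define
$$\Delta=\frac1n\Big(\sum_{x\in X}\phi(x)-\sum_{x\in X'}\phi(x)\Big).$$
Each point of $X\triangle X'$ contributes its distance to the boundary of its cube. The mean of this distance is $a/(2d+2)$, so $\mathbb E[\Delta]\ge a\bar h/8$.

Suppose that both kernels have support, and let $\Phi=\frac1n\sum_{i\in X\cap X'}\|A_i-A'_i\|_1$. The rows of $A$ sum to 1, so
$$\sum_{i\in X}\phi(x_i)=\sum_j\rho_{t,j}\phi(y_j)+\sum_{i\in X}\sum_jA_{ij}\big(\phi(x_i)-\phi(y_j)\big).$$
Subtract the same identity for $X'$. Non-zero entries connect points at distance at most $r$, which gives
$$\Delta\le\tfrac a2(e+e')+r\Phi+rh. \tag{7}$$
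If either kernel lacks support, set $\Phi=0$. Since $\Delta\le a$, this event contributes $O(a/n^2)=o(a\bar h)$ to $\mathbb E[\Delta]$.

**Lower bound.** Assume that $\mathbb E[e_t]\le\bar h/32$. Taking expectations in Eq. (7) gives $\mathbb E[\Phi]\ge\ell\bar h/32$ for large $n$. Theorem 2 and Cauchy–Schwarz give
$$\mathbb E[\Phi]^2\le C\bar h\log n\,(\log n+t\bar h).$$
Together these imply
$$\ell^2\bar h\le C_2\log^2n+C_2\,t\bar h\log n,$$
where $C_2$ does not depend on $C_1$. Choosing $C_1^2\ge2C_2$ yields $\ell^2\bar h\le2C_2\log^2n$.

However, $d\le3$, Eq. (6) and $t\ge b^2\log^8n$ imply
$$\ell^2\bar h\ge c\,b^{-1/2}\ell^{1/2}\ge c\log^{9/4}n .$$
This is a contradiction for large $n$. Hence $\mathbb E[e_t]>\bar h/32\ge c\,b^{-1/2}(t\log n)^{-d/4}$. ∎

## G Proof of Proposition 2

Let $A$ be the row normalization of $K\operatorname{diag}(e^v)$, with column sums $\rho$. The function $F$ is convex, with
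$$\nabla F=\rho-\mathbf 1,\qquad\nabla^2F=\operatorname{diag}(\rho)-A^TA\preceq\beta I .$$
We have $F(0)\le n\log\beta$, and a perfect matching shows that $F\ge-n\log\kappa$.

Kim & Fessler (2021) prove that for a convex function $f$ with $M$-Lipschitz gradient and minimum $f_*$, the $k$-step method OGM-G satisfies
$$\|\nabla f(v_k)\|_2^2\le\frac{4M(f(v_0)-f_*)}{(k+1)^2}.$$
If $F$ does not attain its infimum, apply this to $F+\mu\|v\|_2^2$ and let $\mu\to0$. The iterates depend continuously on $\mu$. The first claim now follows from $\|\cdot\|_1\le\sqrt n\|\cdot\|_2$.

On $B_n(1)$, the $j$th gradient coordinate vanishes whenever $1<j<n$ and $v_{j-1}=v_j=v_{j+1}$. By induction, the $k$th iterate vanishes on the coordinates $k+1,\dots,n-k$. For $k\le n/2-1$ two consecutive coordinates are therefore equal, so $A_{i,i+1}=1/2$ for some $i$. The argument for Eq. (3) then shows that the error is at least $1/n$. ∎
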